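# Lower Bounds on the Number of Impulses Needed to Test Second-Order Conditions for One-Sided Impulsive Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order necessary condition of Arutyunov, Dykhta, and Pereira is an inequality for quadratic forms on a cone of variations. We ask how many impulses a variation needs in order to expose a violation when the control measure is nonnegative. To every Diophantine equation we assign a linear-quadratic problem on [0,1], with constant rational coefficients and a unique multiplier, in which the condition fails exactly when the equation has a solution in positive integers. The least number of impulses that shows the failure is comparable to the size of the smallest solution. Hence, for one fixed multi-input system and one fixed running cost, this number has no computable bound in terms of the terminal cost, and the condition is undecidable. These two conclusions also hold for a single input with piecewise polynomial coefficients. The processes constructed are singular and do not satisfy the strengthened Kelley condition.

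**Key Words.** Optimal impulsive control, second-order conditions, copositivity, number of impulses, undecidability.

## 1. Introduction

We study two fixed-time impulsive problems with a free right endpoint. The first one has constant coefficients:

$$\text{(A)}\quad \min\ J(w)=\int_0^1\langle Qx_2,x_2\rangle\,dt+\langle Sx(1),x(1)\rangle, \tag{1}$$

$$\text{s.t.}\quad dx_1=dw,\quad \dot x_2=x_1,\quad \dot x_3=x_2,\quad \dot x_4=x_3,\quad x(0^-)=0,\quad dw\in\mathcal M^k. \tag{2}$$

Here, $x=(x_1,\dots,x_4)\in(R^k)^4$, the matrices $Q$ and $S$ are symmetric, and $Q$ is positive semidefinite. The cone $\mathcal M^k$ consists of the finite Borel measures on $[0,1]$ with values in $R^k_+$. The second problem has a scalar input:

$$\text{(B)}\quad \min\ J(w)=x_0(1)+\langle Sx(1),x(1)\rangle, \tag{3}$$

$$\text{s.t.}\quad dx=b(t)\,dw,\quad dx_0=2\langle a(t),x\rangle\,dw,\quad (x_0,x)(0^-)=0,\quad dw\in\mathcal M^1. \tag{4}$$

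Jumps follow the flow of the impulsive vector field, as in Ref. 1. Thus, in problem B,

$$x_0(1)=\iint\langle a(\max\{t,s\}),b(\min\{t,s\})\rangle\,dw(s)\,dw(t). \tag{5}$$

The data have a finite description:

(H1) The matrices $Q$ and $S$ are rational.

(H2) The vector functions $a,b$ are of class $C^2$ and piecewise polynomial, with rational coefficients and rational knots.

The process to be tested for optimality is always the zero process $w^*=0$.

**Definition 1.1.** The impulse number $N$ of problem A or B is the least number of points in the support of a finitely supported admissible measure $dw$ with $J(w)<0$. If there is no such measure, then $N=\infty$.

Arutyunov, Dykhta, and Pereira (Ref. 1) obtained a second-order necessary condition for impulsive problems with cone-valued measures, building on Refs. 2–3. Later work includes a systematic treatment of impulsive extensions (Ref. 4), Lie bracket conditions (Ref. 5), and no-gap conditions in spaces of measures (Ref. 6). For the problems above, the condition of Ref. 1 is also sufficient, and it holds if and only if $N=\infty$. What remains to be improved is the way it is checked. In Example 4.2 of Ref. 1, which has a nonnegative scalar input, information is extracted from it by one elementary variation. This suggests looking for a bound on the number of impulses that a test variation needs, or for a Jacobi-type criterion.

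Neighboring results support this hope. In linear minimum-fuel problems, as many impulses as states suffice (Ref. 7). For cones defined by finitely many linear inequalities, a Jacobi-type theory exists (Ref. 8). The closest negative result known to us is that copositivity of matrices is co-NP-complete (Ref. 9); see Ref. 10 for copositive kernels. That result concerns a growing number of inputs, and the matrix problem is decidable. Undecidable problems in control, such as those surveyed in Ref. 11, typically involve nonlinear or switched dynamics over an unbounded horizon.

We prove that no computable bound and no algorithmic criterion exist for problems A and B, even when all data except $S$ are fixed. We know of no earlier result of this kind for a single linear-quadratic form on a fixed finite horizon.

The main device is an explicit convex problem whose optimal controls are trains of equally spaced impulses, with an arbitrary spacing. Such a train fits the unit interval only if the reciprocal of its period is an integer. A related phenomenon is the geometric sequence of contact times in Robbins' example (Ref. 12). The idea of representing integers by the equality cases of an inequality comes from Hatami and Norine (Ref. 13). For problem B, we use instead Richardson's idea of detecting integers with a trigonometric function (Ref. 14).

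Section 2 specializes the condition of Ref. 1 and states the results. Section 3 contains the proof of the main theorem, and Section 4 gives two examples.

## 2. Lower Bounds for the Second-Order Test

**2.1. Multipliers and Critical Cone.** Write the integral in (1) as an additional state $x_0$. Both problems are then of the type treated in Ref. 1, with no conventional control. The Frobenius condition holds because the impulsive fields are constant in A and there is only one in B.

Theorem 2.1 of Ref. 1 asserts that a local minimizer satisfies

$$\max_{\lambda\in\Lambda_a}\Omega^\lambda(\delta w)\ge0,\quad \text{for every critical variation }\delta w. \tag{6}$$

Here, $\Omega^\lambda$ is the second variation of the Lagrangian, and $\Lambda_a$ is the set of normalized multipliers that obey a bound on its index. The index involves only variations of $w$ in the largest subspace contained in the control cone. For $R^k_+$ this subspace is zero, and our initial state is fixed, so the bound is no restriction.

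Since the right endpoint is free, the zero process has exactly one normalized multiplier, and $\lambda_0>0$. The adjoint variable equals $-\lambda_0$ for $x_0$ and zero for $x$. Hence, the switching function vanishes identically. The critical variations of Ref. 1 are all continuous $\delta w$ with nondecreasing components and $\delta w(0)=0$.

**2.2. Quadratic Form.** In both problems,

$$J(w)=\iint\langle R(t,s)\,dw(s),dw(t)\rangle$$

with a Lipschitz kernel $R$. Therefore, $\Omega^\lambda=2\lambda_0J$.

**Proposition 2.1.** For the zero process, the following are equivalent: condition (6); global optimality; local optimality in the total variation norm; $N=\infty$.

**Proof.** The form $J$ is sequentially weak-star continuous. Every admissible measure is a weak-star limit of nonatomic admissible measures, and also of finitely supported ones. Hence, (6) and $N=\infty$ are each equivalent to $J\ge0$. Local and global optimality coincide because $J(\varepsilon w)=\varepsilon^2J(w)$. □

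**2.3. Main Result.** For a polynomial $D$ in $r$ unknowns with integer coefficients, put

$$H(D)=\min\{\max_j n_j:\ D(n_1,\dots,n_r)=0,\ n_j\text{ positive integers}\},$$

with $H(D)=\infty$ if there is no such zero.

**Theorem 2.1.** Fix $r,q\ge1$, and let $D$ range over the integer polynomials in $r$ unknowns of degree at most $q$.

(a) There exist $k$, $Q$, a constant $C$, and a computable map $D\mapsto S_D$ such that problem A with $S=S_D$ satisfies (H1) and

$$H(D)\le N\le C\,H(D). \tag{7}$$

(b) There exist $a,b$ satisfying (H2) and a computable map $D\mapsto S_D$ into the rational matrices such that problem B with $S=S_D$ satisfies $N\ge H(D)$, and $N$ is finite whenever $H(D)$ is finite.

In both cases, (6) holds if and only if $D$ has no zero in positive integers.

The proof occupies Section 3.

**Corollary 2.1.** There is one choice of $(k,Q)$ in problem A, and one choice of $(a,b)$ in problem B, for which the following hold as $S$ ranges over the rational symmetric matrices.

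(i) The set of those $S$ for which (6) holds is not recursively enumerable. In particular, (6) is undecidable.

(ii) No computable function of $S$ bounds $N$ whenever $N$ is finite.

**Proof.** We use the Davis–Putnam–Robinson–Matiyasevich theorem (Ref. 15). For each recursively enumerable set $E$ of positive integers, it provides an integer polynomial $U$ such that $e\in E$ if and only if $D_e=U(e,\cdot)$ has a zero in positive integers.

Take $E$ undecidable. The polynomials $D_e$ have a fixed number of unknowns and bounded degree, so Theorem 2.1 applies to all of them with the same system. Condition (6) holds for $S_{D_e}$ exactly when $e\notin E$, which proves (i). A computable bound on $N$ would bound $H(D_e)$ for $e\in E$, and a finite search would then decide $E$. This proves (ii). □

By (i), no sound system of finite, mechanically checkable certificates can confirm (6) in all cases where it is true.

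**Remark 2.1.** Both the sign constraint and the running cost are needed in problem A.

If $Q=0$, then $J$ depends only on $x(1)$. By Carathéodory's theorem, either $N\le4k$ or $N=\infty$.

If signed measures are allowed, replace $x_2$ in the integral (1) by its $L_2$ projection onto the affine functions. This projection is determined by $x_3(1)$ and $x_4(1)$, so we obtain a rational quadratic form in $x(1)$ that does not exceed $J$. Each of its values is a limit of values of $J$, because the boundary values of $x_2$ and $\dot x_2$ can be changed by perturbations that are small in $L_2$. Thus, optimality reduces to the semidefiniteness of one rational matrix.

**Remark 2.2.** The theorem concerns the exact test. If $dw$ has total mass one and $J(w)\le-\gamma<0$, then moving the mass to a grid gives a negative value with $O(1/\gamma)$ impulses, where the constant depends on $R$.

Also, the strengthened Kelley condition fails in our examples. The running cost in A does not contain $x_1$, and the function $a$ constructed for B vanishes on some intervals. We make no claim for problems that satisfy that condition, or for a scalar input with constant coefficients.

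## 3. Proof of Theorem 2.1

The proof has four steps. We call the components of a vector measure its channels. For a measure $\nu$, put $m_p(\nu)=\int s^p\,d\nu(s)$. If $\nu$ is scalar and nonnegative, put

$$V(\nu)=m_0(\nu)m_2(\nu)-m_1(\nu)^2\ge0.$$

All quadratic forms on $\mathcal M^l$ below have bounded Borel kernels. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $r$, $q$, and the counter in use, which we now define.

**Step 1. Reduction to a Counter.**

**Definition 3.1.** A counter with unit $\kappa\ge1$ is a quadratic form $P$ on some $\mathcal M^l$, together with a distinguished channel $\nu$ and a nonnegative rational multiple $\eta$ of the mass of one channel, such that:

(C1) $P\ge0$.

(C2) For each integer $n\ge1$, there is a measure with $P=0$, $\nu=\delta_{1/(\kappa n)}$, and $0<\eta<1$.

(C3) There is a constant $C_0$ with the following property. For every measure with $m_0(\nu)=1$, there exists $h\in[0,1]$ with $|h-m_1(\nu)|\le\sqrt P$ such that, for each $\varepsilon\in(0,1]$, the inequality

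$$C_0\sqrt P<\varepsilon^4\,(h\min\{\eta,1\})^{10} \tag{8}$$

implies that $\operatorname{dist}(1/h,\kappa\mathbb Z)\le\varepsilon$ and that the support of the measure has at least $1/h$ points.

**Proposition 3.1.** Given a counter and $r,q$, there exist $k$ and forms $F_D$ on $\mathcal M^k$ with the following properties.

(i) $F_D$ is the sum of $r+1$ copies of $P$, acting on fixed disjoint groups of channels, and a rational quadratic form in the moments of order at most two. The latter is computable from $D$.

(ii) If $D(n_1,\dots,n_r)=0$ in positive integers, then $F_D$ is negative at a measure made of the measures in (C2) for $1,n_1,\dots,n_r$ and of one unit Dirac mass in each remaining channel. If $\kappa>1$, these masses lie in $(0,1)$.

(iii) If $F_D$ is negative at some measure, then $H(D)<\infty$ and the support of that measure has at least $H(D)$ points.

**Proof.** Take copies $(P_j,\nu_j,\eta_j)$, $j=0,\dots,r$, of the counter. Certain channels will be called registers. A register is meant to hold a number $\xi\in[0,1]$ in the form $\delta_\xi$. The channels $\nu_j$ are registers, and we denote their numbers by $h_j$. We add further registers and a list of linear forms.

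First, add registers $\hat\nu_j$, with numbers $\zeta_j$, and the forms $m_1(\hat\nu_j)-\eta_j$.

Second, fix a rational $\beta$ with $2/(3\kappa)<\beta<1/\kappa$. Add a register $\nu^s$ and the form

$$m_1(\nu_0)-\beta m_0(\nu_0)-m_1(\nu^s). \tag{9}$$

Third, to multiply the numbers in two registers $\nu,\nu'$, add registers $\nu^a,\nu^p$ and the forms

$$2m_1(\nu^a)-m_1(\nu)-m_1(\nu'),\qquad 2m_1(\nu^p)-4m_2(\nu^a)+m_2(\nu)+m_2(\nu'). \tag{10}$$

On unit Dirac masses, these vanish exactly when $\nu^a$ holds the average and $\nu^p$ holds the product. By repeating this operation, create a register $\nu_\alpha$ for each multi-index with $|\alpha|\le q$, and a register $\nu_*$. They are to hold, respectively,

$$h_0^{|\alpha|}\prod_{j=1}^r h_j^{\,q-\alpha_j}\qquad\text{and}\qquad\theta^{4q+10},\quad\text{where }\theta=\prod_{j=0}^r h_j\zeta_j.$$

Let $F$ be the sum of all $P_j$, of the squares of all the listed linear forms, and of the terms $V(\nu)+(m_0(\nu)-m_0(\nu_*))^2$ over all registers $\nu$. Every summand is nonnegative. For $D(n)=\sum c_\alpha n^\alpha$, put

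$$\|D\|=1+\sum|c_\alpha|,\qquad \ell_D=\sum c_\alpha m_1(\nu_\alpha),\qquad M_D=M^5\|D\|^4,$$

$$F_D=F+\ell_D^2-M_D^{-2}\,m_1(\nu_*)^2. \tag{11}$$

Here, $M\ge3$ is a sufficiently large integer that does not depend on $D$. Property (i) is clear.

To prove (ii), use (C2) with $h_0=1/\kappa$ and $h_j=1/(\kappa n_j)$. Let $\nu^s$ hold $1/\kappa-\beta$, and let the other registers hold their intended numbers. Then,

$$F=0,\qquad \ell_D=(h_1\cdots h_r)^qD(n)=0,\qquad m_1(\nu_*)>0.$$

If $\kappa>1$, all the stored numbers lie in $(0,1)$.

To prove (iii), let $F_D<0$. Then $\nu_*\ne0$, and we scale the measure so that $m_0(\nu_*)=1$. Put $\Delta=(F+\ell_D^2)^{1/2}$, so that

$$M_D\Delta<m_1(\nu_*)\le1. \tag{12}$$

Every register has mass within $\Delta\le1/2$ of one. Apply (C3) to the $j$th counter after dividing its channels by $m_0(\nu_j)$. For this normalized measure, $\sqrt P\le2\Delta$. Define $h_j$ to be the number that (C3) provides.

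Assign to every other register the number $m_1/m_0$. A register with assigned number $\xi$ then satisfies $m_p=\xi^p+O(\Delta)$ for $p=0,1,2$. By induction along (10), the numbers in $\nu_\alpha$ and $\nu_*$ differ from the intended monomials by $O(\Delta)$.

Now (12) gives $M_D\Delta<\theta^{4q+10}+C\Delta$. For large $M$, it follows that $\theta>0$ and

$$\Delta<2\varepsilon^4\theta^{10}/M,\qquad\text{where }\varepsilon=\theta^q/(M\|D\|)<1/2. \tag{13}$$

The normalized value of $\eta_j$ is $\zeta_j+O(\Delta)$, which is at least $\zeta_j/2$ for large $M$. Since $h_j\zeta_j\ge\theta$, inequality (13) implies (8) for each counter when $M$ is large. Hence, there are integers $n_j$ with

$$|1/h_j-\kappa n_j|\le\varepsilon,$$

and the support has at least $1/h_j>n_j-1$ points. It therefore has at least $n_j$ points.

Since $1/h_j\ge1>\varepsilon$, all $n_j$ are positive. By (9), $h_0\ge\beta-C\Delta\ge2/(3\kappa)$, so $n_0=1$. For $j\ge1$, put $X_j=h_0/h_j$. Then,

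$$X_j\le1/\theta,\qquad n_j\le2/\theta,\qquad |X_j-n_j|=h_0\,|1/h_j-n_j/h_0|\le2n_j\varepsilon.$$

Moreover, $|\ell_D|\le\Delta$ gives $(h_1\cdots h_r)^q|D(X)|\le C\|D\|\Delta$. By the mean value theorem,

$$|D(n)|\le|D(X)|+|D(n)-D(X)|\le C\|D\|\theta^{-q}(\Delta+\varepsilon)\le 2C/M.$$

For large $M$, the integer $D(n)$ is zero. This proves (iii). □

**Step 2. Trains of Equally Spaced Impulses.** Put $\rho=1/7$ and $\omega=\rho+1/\rho$. Define an even 4-periodic sequence by

$$\gamma_0=\omega^4-12\omega^2-24,\qquad\gamma_{\pm1}=32\omega,\qquad\gamma_2=-12\omega^2-24.$$

The circulant matrix $\Gamma=(\gamma_{i-j})_{i,j=0}^3$ has the eigenvalues

$$(\omega+6)(\omega-2)^3,\qquad(\omega-6)(\omega+2)^3,\qquad\omega^4,\qquad\omega^4.$$

Since $\omega>6$, it is positive definite.

**Proposition 3.2.** The function $Y(s)=\sum_{j\in\mathbb Z}\gamma_j\rho^j(j-s)_+^3$ vanishes on $4\mathbb Z$ and satisfies

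$$Y(s)\ge c\,\rho^s\operatorname{dist}(s,4\mathbb Z)^2,\quad s\in R. \tag{14}$$

**Proof.** Let $\varphi$ be the continuous function that is affine between consecutive integers, satisfies $\varphi(s+4)=\rho^4\varphi(s)$, and has the values $\varphi_j=\varphi(j)$ given by

$$\varphi_0=12,\quad\varphi_1=-9-8\rho^2+\rho^4,\quad\varphi_2=2+16\rho^2+2\rho^4,\quad\varphi_3=1-8\rho^2-9\rho^4.$$

For $j=1,2,3,4$, the differences $\varphi_{j-1}-2\varphi_j+\varphi_{j+1}$ are

$$32+32\rho^2,\quad-12-48\rho^2-12\rho^4,\quad32\rho^2+32\rho^4,\quad1-8\rho^2-42\rho^4-8\rho^6+\rho^8.$$

These equal $\gamma_j\rho^j$, and the same follows for all $j$ by scaling. Thus, $Y''-6\varphi$ is affine. It tends to zero at $+\infty$, so $Y''=6\varphi$. Next,

$$\int_0^4\varphi\,ds=\tfrac12\varphi_0+\varphi_1+\varphi_2+\varphi_3+\tfrac12\varphi_4=0,$$

$$\int_0^4s\varphi\,ds=\tfrac16\varphi_0+\varphi_1+2\varphi_2+3\varphi_3+\tfrac{11}6\varphi_4=0.$$

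Hence, $\varphi$ is orthogonal to the affine functions on each $[4i,4i+4]$. Since $Y(s)=6\int_s^\infty(t-s)\varphi(t)\,dt$, we get $Y=Y'=0$ on $4\mathbb Z$.

The signs of $\varphi_0,\dots,\varphi_4$ are $+,-,+,+,+$. On $[0,4]$, the function $Y$ is therefore strictly convex, then concave, then strictly convex. It has double zeros at both ends, so it is positive elsewhere on the two convex parts. It is then positive on the concave part as well. Finally, $Y''>0$ at both ends and $\rho^{-s}Y(s)$ is 4-periodic, which gives (14). □

For $R^4$-valued measures on $[0,\infty)$ with exponentially decaying tails, put

$$z_\mu(t)=\int(s-t)_+\,d\mu(s),\qquad\mathcal E(\mu)=\int_0^\infty\langle\Gamma z_\mu,z_\mu\rangle\,dt.$$

Let $e_j$ be the coordinate vectors of $R^4$, indexed modulo 4. For $h\in[0,1]$, define the train

$$\tau_h=\sum_{j\ge0}\rho^je_j\,\delta_{jh/4}$$

and the vector function $y_h$ on $[0,\infty)$ with components

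$$y_{h,i}(t)=\frac16\sum_{j\ge0}\gamma_{j-i}\,\rho^j\,(jh/4-t)_+^3,\quad i=0,\dots,3.$$

We have $y_0=0$, and for $h>0$,

$$y_{h,i}(t)=\tfrac16(h/4)^3\rho^i\,Y(4t/h-i). \tag{15}$$

By Proposition 3.2, $y_h\ge0$ and $\int\langle y_h,d\tau_h\rangle=0$.

**Proposition 3.3.** There are rational vectors $v_0,v_1$ and a rational number $E_0$ such that $\mathcal E(\tau_h)=E_0h^3$ and, for all $\mu$ and $h$,

$$\mathcal E(\mu)+2h^3\langle v_0,m_0(\mu)\rangle+2h^2\langle v_1,m_1(\mu)\rangle+E_0h^3=\mathcal E(\mu-\tau_h)+2\int\langle y_h,d\mu\rangle. \tag{16}$$

**Proof.** We have $y_h''=\Gamma z_{\tau_h}$, $y_h(0)=h^3v_0$, and $y_h'(0)=h^2v_1$. The vectors $v_0,v_1$ are rational, because the sums of $j^p\rho^j$ over residue classes modulo 4 are rational. Fubini's theorem and Taylor's formula give

$$\int_0^\infty\langle\Gamma z_{\tau_h},z_\mu\rangle\,dt=\int\langle y_h(s)-h^3v_0-h^2sv_1,\,d\mu(s)\rangle.$$

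Taking $\mu=\tau_h$ shows that $\mathcal E(\tau_h)=E_0h^3$ with $E_0$ rational. Expanding $\mathcal E(\mu-\tau_h)$ gives (16). □

**Step 3. A Counter for Problem A.** The counter has six channels: $\mu\in\mathcal M^4$ and $\nu,\nu'\in\mathcal M^1$. The channel $\nu$ selects the period of a train, while $\nu'$ describes a train that starts at time one. Let $T$ denote translation by one to the right, and put

$$\tilde\mu=\mu+\int T\tau_h\,d\nu'(h),\qquad\eta=m_0(\nu'),$$

$$\begin{aligned}P={}&\int_0^1\langle\Gamma z_{\tilde\mu},z_{\tilde\mu}\rangle\,dt+E_0m_0(\nu')m_3(\nu')+2m_3(\nu)\langle v_0,m_0(\tilde\mu)\rangle\\&+2m_2(\nu)\langle v_1,m_1(\tilde\mu)\rangle+E_0m_0(\nu)m_3(\nu)+V(\nu).\end{aligned} \tag{17}$$

**Proposition 3.4.** The form (17) is a counter with unit $1$.

**Proof.** For $t\ge1$, we have $z_{\tilde\mu}(t)=\int z_{\tau_h}(t-1)\,d\nu'(h)$. By the Cauchy–Schwarz inequality, the first two terms of (17) add up to at least $\mathcal E(\tilde\mu)$, with equality if $\nu'$ is concentrated at one point. In particular, $P\ge0$ if $\nu=0$. If $m_0(\nu)=1$, integration of (16) gives

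$$P\ge\int\Big[\mathcal E(\tilde\mu-\tau_h)+2\int\langle y_h,d\tilde\mu\rangle+(h-m_1(\nu))^2\Big]d\nu(h). \tag{18}$$

All three terms in the bracket are nonnegative, so (C1) follows by homogeneity.

For (C2), take $\nu=\delta_{1/n}$ and $\nu'=\rho^{4n}\delta_{1/n}$, and let $\mu$ be the restriction of $\tau_{1/n}$ to $[0,1)$. Then $\tilde\mu=\tau_{1/n}$, equality holds in (18), and $P=0$. This $\mu$ has $4n$ atoms.

For (C3), choose $h$ for which the bracket in (18) is at most $P$. Assume (8) with $C_0$ large, and put $\eta_1=\min\{\eta,1\}$. Then $h>0$.

Channel 0 of $\tilde\mu$ has an atom of mass at least $\eta$ at time one. Hence, component 0 of $z_{\tilde\mu}$ is at least $\eta/4$ on $[1/2,3/4]$. On the other hand, $|z_{\tau_h}(t)|\le C\rho^{4t/h}$. Since $\mathcal E(\tilde\mu-\tau_h)\le P$, we obtain $\eta\le C(\sqrt P+\rho^{2/h})$. By (8),

$$\rho^{4/h}\ge c\,\eta_1^2. \tag{19}$$

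The same atom, together with (14), (15), and (19), gives

$$P\ge2\eta\,y_{h,0}(1)\ge c\,(h\eta_1)^3\operatorname{dist}(1/h,\mathbb Z)^2.$$

By (8), $\operatorname{dist}(1/h,\mathbb Z)\le\varepsilon$.

It remains to count the points of the support. For the integers $j$ with $1\le j\le4/h-1/2$, the intervals $I_j=\{t:|t-jh/4|<h/8\}$ are disjoint and lie in $(0,1)$. There are at least $4/h-3/2\ge1/h$ of them.

Suppose that $\mu(I_j)=0$. Then $z_{\tilde\mu}$ is affine on $I_j$, whereas $z_{\tau_h}$ is an affine function plus $\rho^je_j(jh/4-t)_+$ there. By scaling and (19),

$$\sqrt P\ge c\,\rho^jh^{3/2}\ge c\,\eta_1^2h^{3/2},$$

which contradicts (8). Thus, every $I_j$ meets the support of $\mu$. □

We now prove part (a) of the theorem. On $[0,1]$,

$$z_{\tilde\mu}(t)=Z(t)+m_1(\tilde\mu)-t\,m_0(\tilde\mu),\qquad Z(t)=\int(t-s)_+\,d\mu(s).$$

The vectors $m_0(\tilde\mu)$, $m_1(\tilde\mu)$, $\int_0^1Z\,dt$, and $\int_0^1tZ\,dt$ are rational linear combinations of moments of $\mu$ and $\nu'$ of order at most three. Hence, $P$ equals $\int_0^1\langle\Gamma Z,Z\rangle\,dt$ plus a rational quadratic form in moments of order at most three.

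In system (2),

$$x_2(t)=\int(t-s)_+\,dw(s),\qquad x_{p+1}(1)=\frac1{p!}\int(1-s)^p\,dw(s),\quad p=0,\dots,3.$$

Therefore, the form $F_D$ built from this counter is the cost of a problem A. The matrix $Q$ is block diagonal, with $r+1$ blocks $\Gamma$ and zeros elsewhere, and only $S$ depends on $D$.

Proposition 3.1(iii) gives $N\ge H(D)$. If $H(D)<\infty$, Proposition 3.1(ii) gives a negative value with at most $4+4rH(D)+k$ impulses. This proves (7).

**Step 4. A Counter for Problem B.** The four channels of a train interact at equal times, so we cannot simply place them one after another in a scalar input. We therefore construct a counter whose channels interact only through moments.

It has two channels, $\mu,\nu\in\mathcal M^1$, and $\eta=m_0(\nu)/2$. Introduce the variable $\sigma=t/(1-t)\in[0,\infty)$, and put

$$W(\sigma)=\int_{[0,t]}(1-s)^{-4}\,d\mu(s),$$

$$(\mathcal Lf)(\sigma)=f(\sigma)+\int_0^\sigma(\sigma-s)f(s)\,ds,\qquad\|f\|^2=\int_0^\infty f(\sigma)^2(1+\sigma)^{-14}\,d\sigma.$$

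The function $W$ is nondecreasing, and $\|\mathcal LW\|\le Cm_0(\mu)$. For $h\in[0,1]$, let

$$g_h(\sigma)=(1-h\sigma)^2-h^2(1-\cos\sigma),\qquad W_h(\sigma)=\int_0^\sigma g_h\,ds,\qquad\Pi_h=\mathcal LW_h.$$

Since $(\mathcal L\sin)(\sigma)=\sigma$, the function $\Pi_h$ is a polynomial in $(\sigma,h)$ with rational coefficients, of degree five in $\sigma$. With $(\cdot,\cdot)$ the inner product of the norm above, define

$$P=\|\mathcal LW\|^2-2\int(\mathcal LW,\Pi_h)\,d\nu(h)+m_0(\nu)\int\|\Pi_h\|^2\,d\nu(h)+V(\nu). \tag{20}$$

**Proposition 3.5.** The form (20) is a counter with unit $2\pi$.

**Proof.** If $\nu=0$, then $P\ge0$. If $m_0(\nu)=1$, then

$$P=\int\big[\|\mathcal L(W-W_h)\|^2+(h-m_1(\nu))^2\big]\,d\nu(h). \tag{21}$$

This proves (C1). For $h=1/(2\pi n)$,

$$g_h(\sigma)=h^2\big[(\sigma-1/h)^2-1+\cos(\sigma-1/h)\big]\ge0.$$

The measure $(1+\sigma)^{-4}g_h\,d\sigma$ is finite. Let $\mu$ be its image in the variable $t$, and let $\nu=\delta_h$. Then $W=W_h$ and $P=0$, which proves (C2).

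For (C3), choose $h$ for which the bracket in (21) is at most $P$, and assume (8) with $C_0$ large. Put $f=\mathcal L(W-W_h)$ and $\sigma_0=1/h$. Inverting $\mathcal L$ gives

$$(W-W_h)(\sigma)=f(\sigma)-\int_0^\sigma\sin(\sigma-s)f(s)\,ds.$$

Hence, by the Cauchy–Schwarz inequality,

$$\int_{\sigma_0}^{\sigma_0+1}|W-W_h|\,d\sigma\le2\int_0^{\sigma_0+1}|f|\,d\sigma\le Ch^{-8}\sqrt P. \tag{22}$$

Suppose that $\operatorname{dist}(\sigma_0,2\pi\mathbb Z)>\varepsilon$. Since $1-\cos\sigma\ge\frac15\operatorname{dist}(\sigma,2\pi\mathbb Z)^2$, we have $g_h\le-h^2\varepsilon^2/20$ on $[\sigma_0,\sigma_0+\varepsilon/5]$. The monotonicity of $W$ and (22) give

$$0\le\int_{\sigma_0}^{\sigma_0+\varepsilon/10}\big[W(\sigma+\varepsilon/10)-W(\sigma)\big]\,d\sigma\le-\frac{h^2\varepsilon^4}{2000}+Ch^{-8}\sqrt P.$$

This contradicts (8).

Suppose next that the support of $\mu$ has fewer than $1/h$ points. Then $W$ is constant on an open interval $I\subset[0,1]$ of the $\sigma$-axis with $|I|\ge h/2$. On $I$, the function $\mathcal LW$ is a polynomial of degree at most two, so

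$$f'''=-(g_h''+g_h)=-(1-h\sigma)^2-h^2\le-1/2.$$

Multiply by a fixed nonnegative smooth bump function rescaled to $I$, and integrate by parts three times. This gives $\|f\|\ge c|I|^{7/2}$. Hence $\sqrt P\ge ch^{7/2}$, again contradicting (8). □

To prove part (b), we describe the kernel of (20). Write $\bar t=1-t$ and $\bar s=1-s$. Then $\|f\|^2=\int_0^1(\bar t^{\,6}f)^2\,dt$, the function $\bar t^{\,6}\Pi_h$ is a polynomial in $(t,h)$, and

$$\bar t^{\,6}\mathcal LW=\int_{[0,t]}\Phi(t,s)\,d\mu(s),\qquad\Phi(t,s)=\frac{\bar t^{\,6}}{\bar s^{\,4}}+\frac{\bar t^{\,4}}{2\bar s^{\,4}}-\frac{\bar t^{\,5}}{\bar s^{\,5}}+\frac{\bar t^{\,6}}{2\bar s^{\,6}}.$$

The function $\Phi$ is bounded for $s\le t<1$. For $s'\le s<1$, the kernel of the form $\|\mathcal LW\|^2$ is

$$\int_s^1\Phi(t,s)\Phi(t,s')\,dt=\sum_{j=4}^6p_j(s)(1-s')^{-j}, \tag{23}$$

where the $p_j$ are polynomials with rational coefficients. Indeed, $\int_s^1\Phi(t,s)p(t)\,dt$ is such a polynomial whenever $p$ is one. For the same reason, the remaining terms of (20) make up a rational quadratic form in finitely many moments of $\mu$ and $\nu$.

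Let $F_D$ be the form on $\mathcal M^k$ built from this counter, and put $\chi(s)=s^3(1-s)^9$. Divide $[0,1]$ into $k$ equal windows, each with its affine coordinate $s\in[0,1]$. Given $dw\in\mathcal M^1$, let $\mu_i$ be the measure $\chi(s)\,dw$ on the $i$th window, written in that coordinate. Define

$$J(w)=F_D(\mu_1,\dots,\mu_k).$$

This is the cost of a problem B. Each term of (23) is produced, through (5), by one state whose components of $a$ and $b$ are $\chi p_j$ and $\chi(1-s)^{-j}$ on the appropriate window. Each moment is the terminal value of a state whose components of $a$ and $b$ are $0$ and $\chi s^p$. All these functions are polynomials that vanish to order at least three at both ends of the window. Their extensions by zero therefore satisfy (H2). Only $S$ depends on $D$.

If $J(w)<0$, Proposition 3.1(iii) shows that the supports of the $\mu_i$ together have at least $H(D)$ points, and hence so does the support of $dw$. Thus, $N\ge H(D)$.

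Conversely, let $H(D)<\infty$. The measure of Proposition 3.1(ii) has no mass at $0$ or $1$. Its restrictions to $[\varepsilon,1-\varepsilon]$ converge to it in total variation, so $F_D$ is negative at one of them. Dividing that restriction by $\chi$ gives an admissible $dw$ with $J(w)<0$. By Proposition 2.1, $N<\infty$. This completes the proof of Theorem 2.1. □

## 4. Examples

**Example 4.1.** Take $r=q=2$ and $D=n_1^2-61n_2^2-1$. The least positive solution of this Pell equation is

$$(n_1,n_2)=(1766319049,\ 226153980).$$

In the corresponding problems A and B, the zero process is not a local minimizer. Nevertheless, no control with fewer than $1766319049$ impulses has a smaller cost, whatever the times and sizes of the impulses.

If $61$ is replaced by $64$, the equation has no positive solution. Only the terminal matrix changes, and the zero process becomes globally optimal.

**Example 4.2.** The construction also gives abnormal processes, which are the main concern of Ref. 1. With the counter of Step 3 and the notation of (11), consider

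$$\min\ -m_1(\nu_*)^2,\qquad\text{s.t. (2) and}\quad F+\ell_D^2=0.$$

Once the integral term is written as a state, the last relation is an endpoint equality constraint. Its first variation at the zero process vanishes. Thus, $\Lambda_a$ contains two opposite multipliers with $\lambda_0=0$, and (6) holds for every $D$.

A feasible control with negative cost satisfies $F_D<0$. Conversely, the measure of Proposition 3.1(ii) and all its positive multiples are feasible and have negative cost. Hence, the zero process is a local minimizer exactly when $D$ has no zero in positive integers. By the argument of Corollary 2.1, no algorithmically decidable strengthening of (6) characterizes the minimizers in this class of abnormal problems.
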